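# The Price of Proportional Representation in a Single Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary of $k$ items represents $l$ groups *proportionally* if each group has the same share of the summary as of the data. Streaming algorithms for fair submodular maximization support this notion by taking the group quotas as input. Proportional quotas, however, depend on the group sizes, which a single-pass algorithm learns only when the stream ends. We determine the cost of this delay up to logarithmic factors.

With memory and update time polynomial in $k$ and $l$, the optimal approximation ratio for a monotone submodular utility is $\tilde\Theta(\max\{k^{-1/2},l^{-1/3}\})$. If every group is entitled to at least one item and $k\ge 2l$, it is $\tilde\Theta(\max\{k^{-1/4},l^{-1/3}\})$. A deterministic algorithm attains these ratios by storing $O(kl\log k)$ items, and its summary serves all quota vectors at once. We also give the optimal trade-off for every larger budget of memory and time. Even with unlimited computation, a constant ratio requires $2^{\Omega(\min\{k,l\})}$ bits, and polynomial memory forces a polynomial loss already for maximum coverage.

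## 1 Introduction

Data summarization is commonly modeled as choosing $k$ items to maximize a monotone submodular utility. When the items belong to groups $V_1,\dots,V_l$, the most useful summary may neglect some of them. Wang, Fabbri, and Mathioudakis [16] therefore require exactly $k_i$ items from each $V_i$, and give streaming algorithms for this *fair submodular maximization* (FSM) problem. Their first example of a fairness notion, used on every dataset in their experiments, is *proportional representation* (PR):
$$k_i=k\,|V_i|/|V|.$$
One of their aims is to measure how much utility is lost when the data can be read only once.

For quotas known in advance, that question now has a sharp answer. The optimal single-pass ratio with near-linear memory is $0.3178\ldots$ [7, 11]. But proportional quotas are not known in advance. Using the existing algorithms for PR requires outside knowledge of the group sizes or a preliminary pass to count them. On a live stream, a group that is rare when its best items arrive may be large when a summary is requested.

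There are two obvious remedies. Running an algorithm for every possible quota vector takes exponential memory. Optimizing each group separately can lose a factor of $\min\{k,l\}$. Neither is satisfactory when there are many groups, as happens when groups are regions or combinations of attributes.

This paper determines what can be achieved for PR in one pass. The table gives the optimal ratios for polynomial memory and update time. The notation $\tilde\Theta$ hides powers of $\log(kl)$.

| Quotas | Optimal single-pass ratio |
|---|---|
| Given before the stream | $\Theta(1)$ [4, 7] |
| Proportional | $\tilde\Theta(\max\{k^{-1/2},\,l^{-1/3}\})$ |
| Proportional and all at least $1$, with $k\ge 2l$ | $\tilde\Theta(\max\{k^{-1/4},\,l^{-1/3}\})$ |

In particular, a counting pass improves the ratio by a polynomial factor. Our contributions are the following.

- We give a deterministic single-pass algorithm, SP-PR, that needs no information about the quotas until the stream ends. It attains the ratios in the table with $O(kl\log k)$ stored items. (Section 4)
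- We prove matching lower bounds for randomized algorithms. The bounds match for every larger budget as well: with memory $s$ and $s$ oracle queries per item, replace $k$ and $l$ in the ratios by $k/\log s$ and $l/\log s$. (Sections 5.1 and 5.2)
- We show that unlimited computation does not remove the barrier. A constant ratio still needs $2^{\Omega(\min\{k,l\})}$ bits. (Section 5.3)
- We show that polynomial memory forces a polynomial loss for unweighted coverage, even if the set system is known in advance. (Section 5.4)

## 2 Related Work

The closest line of work is *fair submodular maximization in streams*. Wang et al. [16] obtained the ratio $\frac12-\varepsilon$ with several passes, or with one pass and an unbounded buffer. El Halabi et al. [5] allowed lower and upper bounds for each group and reduced the problem to a matroid constraint. Most of their experiments also derive the bounds from group frequencies. An additional matroid constraint was considered in [6]. For one matroid, Chakrabarti and Kale [4] achieved $\frac14$ in one pass, and Feldman et al. [7] achieved $0.3178$. Hajiaghayi, Mittal, and Monemizadeh [11] proved the latter optimal for near-linear memory. All these results fix the constraint before the stream starts. We know of no earlier bounds for quotas determined afterwards.

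A second line concerns *summaries that must serve an unknown later task*. Deletion-robust algorithms [13, 14] keep several thresholded buffers, as we do, but their size grows with the number of deleted items. A quota of zero deletes a whole group. For composable core-sets under a cardinality constraint, Barbosa et al. [3] proved that greedy loses $O(\sqrt k)$. The case $D=1$ of our Theorem 4.4(a) is an analogue of that bound. Indyk et al. [12] proved a nearly matching lower bound when each part is summarized in isolation. It does not apply to a streaming algorithm, which can compare items across groups.

We also borrow several techniques. Geometric thresholds maintained from a running maximum come from Badanidiyuru et al. [1]. The hidden-set function in Section 5.2 follows Svitkina and Fleischer [15] and Goemans et al. [10]. Section 5.3 adapts the expander-based matroids of Balcan and Harvey [2]. Revealing the valuable items only after they have passed is a standard device in streaming lower bounds; see [8].

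## 3 Problem Definition

A stream $V$ of $n\ge k$ items arrives in arbitrary order. Each item is labeled with one of the disjoint groups $V_1,\dots,V_l$. We assume $k,l\ge2$ and write $n_i=|V_i|$ and $V_H=\bigcup_{i\in H}V_i$. Logarithms are to base $2$.

The utility $f$ is monotone and submodular, satisfies $f(\varnothing)=0$, and is given by a value oracle. Let $\Delta(X|S)=f(S\cup X)-f(S)$. For any sets $X,S,C$, monotonicity and submodularity give
$$\Delta(X|S)\le \Delta(C|S)+\sum_{v\in X}\Delta(v|S\cup C).\tag{1}$$

A *quota vector* $\mathbf k$ consists of integers $0\le k_i\le n_i$ with sum $k$. Let $\mathtt{OPT}(\mathbf k)$ be the largest utility of a set containing exactly $k_i$ items of each $V_i$.

The *share* of group $i$ is $q_i=kn_i/n$. A set $S$ is *proportional* if
$$|S|=k\quad\text{and}\quad\lfloor q_i\rfloor\le|S\cap V_i|\le\lceil q_i\rceil\ \text{ for all } i.$$
The **PR-FSM** problem asks for a proportional set of maximum utility $\mathtt{OPT}$. The algorithm knows $k$ and $l$ in advance, but not the $n_i$. It has ratio $\alpha$ if its expected utility is at least $\alpha\cdot\mathtt{OPT}$ on every input. An infeasible output, including one that names an item absent from the stream, has utility zero.

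Given $\mathbf k$ and a set $W\subseteq V$, the Greedy algorithm [9] starts with $S=\varnothing$. It repeatedly adds an item of $W\setminus S$ with the largest marginal gain among the groups whose quotas are not yet filled.

## 4 Our Algorithm

SP-PR builds a summary $W$ without reference to any quotas. It uses two kinds of storage. *Buffers* are private to a group or a small team of groups, and handle any $h$ groups at a loss of $O(\sqrt h)$. *Pools* are shared by all groups. With $m$ pools, all but $2m$ groups are handled at a loss of about $l/m$. Balancing $l/m$ against $\sqrt m$ gives the exponent $1/3$.

### 4.1 Single-Pass Streaming Algorithm

The algorithm has integer parameters $1\le D\le\min\{k,l\}$ and $\gamma\ge1$. Put
$$m=D\gamma^2,\qquad \kappa=\lfloor\log k\rfloor+2.$$
Powers of two may have negative exponents. For each group, the algorithm keeps its first $k$ items, its largest singleton value $\delta_i$ so far, and an item attaining $\delta_i$.

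**Buffers.** A *team* is a nonempty set $Q$ of at most $D$ groups. There is a buffer $B_{Q,\tau}$ for each team $Q$ and each vector $\tau=(\tau_i)_{i\in Q}$ of powers of two.

This infinite family has a finite representation. If $\tau_i>\delta_i$, the buffer has accepted no item of $V_i$, so its content does not depend on the exact value of $\tau_i$. We represent all such values by $\infty$ and copy the buffer for the newly relevant values when $\delta_i$ grows. Buffers with $\tau_i<\delta_i/k$ are discarded.

**Pools.** For each power of two $\beta$, called a *scale*, there are pools $P_{\beta,1},\dots,P_{\beta,m}$ and a counter $c_{\beta,i}$ for each group. The counter records the total gain that the group has contributed at this scale. The group's threshold doubles whenever its counter reaches a new multiple of $\beta$. Empty pools and zero counters are not stored.

> **Algorithm 1: SP-PR**
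>
> All sets start empty and all numbers start at zero.
>
> *Stream processing.* For each arriving item $v\in V_i$:
>
> 1. Update $n_i$, the first $k$ items of $V_i$, the value $\delta_i$, and the item attaining it.
> 2. Discard every buffer with $i\in Q$ and $\tau_i<\delta_i/k$. At every scale $\beta<\delta_i$, remove the items of $V_i$ from the pools and discard $c_{\beta,i}$.
> 3. For each remaining buffer $B=B_{Q,\tau}$ with $i\in Q$, add $v$ to $B$ if $|B|\le 2k$ and $\Delta(v|B)\ge\tau_i$.
> 4. For each scale $\beta\in[\delta_i,k\delta_i]$, let $\theta=\frac{\gamma\beta}{k}\,2^{\lfloor c_{\beta,i}/\beta\rfloor}$. If some pool $P$ of this scale has $\Delta(v|P)\ge\theta$, choose **one** such pool, increase $c_{\beta,i}$ by $\Delta(v|P)$, and add $v$ to $P$.
>
> *Post-processing.* Let $W$ be the set of stored items. Given $\mathbf k$, run Greedy on $W$.

At a scale $\beta>k\delta_i$, the item would fail the test in Step 4. We regard it as rejected by all pools of that scale.

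An item accepted in Step 4 has gain at most $\delta_i\le\beta$. Acceptance therefore requires $\lfloor c_{\beta,i}/\beta\rfloor\le\log k$, and so at all times
$$c_{\beta,i}<\kappa\beta.\tag{2}$$

### 4.2 Theoretical Analysis

Fix a quota vector $\mathbf k$ with optimal solution $O$, and let $T=\{i:k_i>0\}$. Let $S$ be the output of Greedy on $W$, and put $b=f(S)$. For $i\in T$, let $p_i$ be the gain of the last item of $V_i$ that Greedy selected. The greedy rule and submodularity give
$$\sum_{i\in T}k_ip_i\le b,\qquad \Delta(v|S)\le p_i\ \ (v\in W\cap V_i),\qquad \delta_i\le b\qquad(i\in T).\tag{3}$$
Indeed, every earlier selection from $V_i$ gained at least $p_i$, and every unselected item of $W\cap V_i$ was available when the last one was chosen. The very first selection gained at least $\delta_i$. If $b=0$, then $f(O)=0$, so we assume $b>0$.

We first show that a sequence of stored items with large gains cannot have a large total gain.

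**Lemma 4.1.** *Let $\lambda\ge2$, and let $v_1,\dots,v_u$ be distinct items of $W$ from groups $i_1,\dots,i_u\in T$. Suppose that numbers $a_j$ satisfy*
$$\lambda p_{i_j}\le a_j\le\Delta(v_j|\{v_1,\dots,v_{j-1}\}).$$
*Then $\sum_j a_j\le2b$ and $\Delta(\{v_1,\dots,v_u\}|S)\le2b/\lambda$.*

*Proof.* Let $Y=\{v_1,\dots,v_u\}$ and $a=\sum_ja_j$. By (3), $\Delta(Y|S)\le a/\lambda$. Hence $a\le f(Y)\le b+a/2$, which proves both claims. ∎

Next we bound the loss on a set of groups using only the buffers.

**Lemma 4.2.** *Let $r\ge1$ be an integer and let $H\subseteq T$ satisfy $|H|\le rD$. Then*
$$\Delta(O\cap V_H|S)\le(5\sqrt r+2)\,b.$$

*Proof.* Put $\lambda=2\sqrt r$. For $i\in H$, let $\tau_i$ be the least power of two that is at least $\max\{\lambda p_i,b/k\}$. Partition $H$ into at most $r$ teams and consider their buffers with these thresholds. None was discarded, since $\tau_i\ge b/k\ge\delta_i/k$.

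Apply Lemma 4.1 to one such buffer $B$, taking the thresholds of its items as the numbers $a_j$. We obtain $\Delta(B|S)\le2b/\lambda$ and $|B|\cdot b/k\le2b$. Thus $|B|\le 2k$, and $B$ never rejected an item because of its size. Every item $v$ of a group $i$ in the team therefore has $\Delta(v|B)\le\tau_i$.

Now use (1), with $C$ the union of these buffers:
$$\Delta(O\cap V_H|S)\le\frac{2rb}{\lambda}+\sum_{i\in H}k_i\tau_i\le\frac{2rb}{\lambda}+2\lambda b+2b=(5\sqrt r+2)\,b.\qquad∎$$

The pools reduce the number of groups to which Lemma 4.2 must be applied. Since an item enters only one pool per scale, some pool has small utility. Since a rejected item fails against every pool, that one pool accounts for all rejections.

**Lemma 4.3.** *There is a set $H\subseteq T$ with $|H|\le2m$ such that*
$$\Delta(O\setminus V_H|S)\le\Big(\frac{2l\kappa}{m}+4\gamma+10\Big)b.$$
*If all quotas are positive, $l$ may be replaced by $2k/\gamma$ in this bound.*

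*Proof.* We use only the scale $\beta\in[b,2b)$. By (3), no item of $V_T$ is ever removed from its pools.

Let $\hat P_j$ be the set of all items ever inserted into pool $j$, and let $a(v)$ be the gain recorded when $v$ was inserted. At that moment, the pool was a subset of the earlier items of $\hat P_j$. Hence
$$f(\hat P_j)\le\sum_{v\in\hat P_j}a(v).\tag{4}$$

For $i\in T$, let $e_i$ be the least nonnegative integer with $\gamma\beta2^{e_i}/k\ge2p_i$. Call an inserted item of $V_i$ *late* if $c_{\beta,i}\ge e_i\beta$ just before its insertion. A late item has $a(v)\ge2p_i$. Moreover, its gain was measured against a set containing all earlier late items of its pool. Lemma 4.1 with $\lambda=2$ gives
$$\sum_{v\in\hat P_j,\ v\text{ late}}a(v)\le2b\qquad\text{for every }j.\tag{5}$$

*Few groups reach a high threshold.* Let $H$ consist of the groups $i\in T$ whose final counter is at least $(e_i+2)\beta$. A counter grows by at most $\beta$ in one step, so the late items of each such group have total gain at least $\beta$. By (5), $|H|\beta\le2mb$, and hence $|H|\le2m$.

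*Some pool has small utility.* An inserted item that is not late belongs to a group outside $T$ or to a group with $e_i\ge1$. Let $l'\le l$ be the number of such groups. If $e_i\ge1$, then $p_i>\gamma b/(2k)$. By (3), it follows that $l'\le2k/\gamma$ when all quotas are positive.

By (2), the items that are not late have total gain at most $l'\kappa\beta$ over all $m$ pools. Together with (4) and (5), this shows that some $\hat P=\hat P_j$ has
$$f(\hat P)\le2b+2l'\kappa b/m.$$

*The remaining optimal items have small gains.* For $i\in T\setminus H$, the threshold never exceeded
$$\frac{\gamma\beta}{k}2^{e_i+1}\le\max\Big\{\frac{4\gamma b}{k},\,8p_i\Big\}.$$
An item $o\in O\cap V_i$ was either inserted into a pool, in which case $o\in W$ and $\Delta(o|S)\le p_i$, or rejected by every pool. In both cases,
$$\Delta(o|S\cup\hat P)\le 8p_i+4\gamma b/k.$$
By (3), these bounds sum to at most $(8+4\gamma)b$. Inequality (1) with $C=\hat P$ completes the proof. ∎

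We can now state the approximation ratio and the complexity of SP-PR.

**Theorem 4.4.** *For every quota vector $\mathbf k$, the output $S$ satisfies $\mathtt{OPT}(\mathbf k)\le\Gamma f(S)$ in each of the following cases:*

- *(a) $\Gamma=5\sqrt{\lceil\min\{k,l\}/D\rceil}+3$, for any $\gamma$;*
- *(b) $\Gamma=14\gamma+13$, if $\gamma\ge(l\kappa/D)^{1/3}$;*
- *(c) $\Gamma=16\gamma+13$, if $\gamma\ge(k\kappa/D)^{1/4}$ and all quotas are positive.*

*Proof.* For (a), apply Lemma 4.2 with $H=T$, noting that $|T|\le\min\{k,l\}$.

For (b), take $H$ from Lemma 4.3 and apply Lemma 4.2 with $r=2\gamma^2$. Then
$$f(O)\le b+\Delta(O\cap V_H|S)+\Delta(O\setminus V_H|S)\le\Big(13+12\gamma+\frac{2l\kappa}{D\gamma^2}\Big)b.$$
The fraction is at most $2\gamma$. For (c), replace $l$ by $2k/\gamma$, which makes the fraction at most $4\gamma$. ∎

**Theorem 4.5.** *SP-PR makes one pass, stores $O(k(l\kappa)^D)$ items and numbers, and makes $O(\kappa(l\kappa)^{D-1}+\kappa D\gamma^2)$ oracle queries per item.*

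*Proof.* Each coordinate of a threshold vector has at most $\kappa$ represented values, including $\infty$. There are thus at most $(l\kappa)^D$ buffers, of which at most $\kappa(l\kappa)^{D-1}$ involve a given group. Each holds at most $2k+1$ items.

A group has items in the pools of at most $\kappa$ scales. At one scale, it inserts at most $\lceil k/2^e\rceil$ items while $\lfloor c_{\beta,i}/\beta\rfloor=e$, and insertions require $e\le\log k$. This gives at most $4k$ items per group and scale. Finally, Step 4 examines at most $\kappa m$ pools. ∎

For $D=1$ and $\gamma=\lceil(l\kappa)^{1/3}\rceil$, the algorithm stores $O(kl\log k)$ items and makes $\tilde O(l^{2/3})$ queries per item.

If the shares are integers, Theorem 4.4 applies to PR-FSM directly. In general, applying it to the quota vector of an optimal proportional set shows that $W$ contains a proportional set of utility at least $\mathtt{OPT}/\Gamma$. The Fair-Greedy algorithm of [5] is a $\frac12$-approximation under lower and upper group bounds and a total size bound. Running it on $W$ gives ratio $1/(2\Gamma)$.

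## 5 Lower Bounds

Our hard streams first present all items of positive utility. They then append *null* items, which add no utility to any set but determine the shares. The algorithm may be randomized, may encode its memory arbitrarily, and may query any set of item names, whether or not it has stored them.

### 5.1 Reduction to Proportional Representation

We isolate the properties shared by our three constructions.

**Definition 5.1.** A *template* consists of disjoint sets $X_1,\dots,X_{l_0}$ of $N$ items each, with union $X$, a fixed function $g_0$ on subsets of $X$, and a random triple $(T,Z,g)$. Here $T\subseteq[l_0]$ satisfies $1\le|T|\le t<l_0$, and $Z\subseteq X$ is the set of *special* items. Both $g$ and $g_0$ are monotone and submodular, vanish on $\varnothing$, and are at most $1$ on singletons. Writing $X_T=\bigcup_{i\in T}X_i$, we require:

- **(T1)** Some set with one item from each $X_i$, $i\in T$, has $g$-value at least $t/4$.
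- **(T2)** Every $Y\subseteq X_T\setminus Z$ has $g(Y)\le\varepsilon(t+|Y|)$.
- **(T3)** Every fixed item is special with probability at most $\pi$.
- **(T4)** Every fixed $Y\subseteq X$ has $\Pr[g(Y)\ne g_0(Y)]\le\eta$.

**Lemma 5.2.** *Suppose that a template has $l_0\le l$ and $t<k$. Every single-pass algorithm for PR-FSM with $s$ bits of memory and $\nu$ queries per item has ratio*
$$O\big(\varepsilon+1/k+\sqrt{\pi s}+\eta\nu lk^2N\big)\tag{6}$$
*on streams of length at most $k^2lN$. Post-processing is unrestricted, and no query bound is needed if $\eta=0$.*

*If $k\ge2l$, the same bound with an additional term $O(l_0/k)$ holds on streams in which every share is a positive integer.*

*Proof.* Let $K=\lfloor(k-1)/t\rfloor$, so that $k/2\le Kt<k$.

*The stream.* A non-null item name is a triple $(c,v,x)\in[K]\times X\times[k]$. It belongs to the group of $v$, and we call $x$ its *tag*. Define
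$$f(S)=\sum_{c=1}^K g\big(\{v:(c,v,x)\in S\text{ for some }x\}\big),$$
and define $f_0$ from $g_0$ in the same way. Both are monotone and submodular.

The prefix of the stream lists one item for each pair $(c,v)$, in a fixed order and with independent uniform tags. It also gives $KN$ null items to each group beyond $l_0$. Every group now has $KN$ items.

Let $M=(l-|T|)KN$. Choose integers $k_i\ge K$ for $i\in T$, depending only on $T$, with sum $k-1$. The suffix pads each group $i\in T$ with null items until it has $k_iM$ items. Then $n=kM$, each $i\in T$ has share exactly $k_i$, and the other shares sum to $1$.

By (T1), $\mathtt{OPT}\ge Kt/4\ge k/8$. Every proportional set has utility at most $k$. By (T2), one with no copy of a special item has utility at most
$$\varepsilon(Kt+k)+1\le2\varepsilon k+1.$$
It remains to bound the probability that the output is feasible and contains a special item.

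*Replacing the oracle.* Fix the algorithm's random bits. Let $\mathbf x$ be the vector of tags, and let $\sigma=\sigma(\mathbf x)$ be the memory state after the prefix when the oracle is $f_0$. The queries in this run are independent of $(T,Z,g)$. There are at most $\nu lKN$ of them, and each evaluates $g_0$ on $K$ sets. By (T4), the run with oracle $f$ reaches the same state except with probability $\eta\nu lk^2N$.

Let $S'$ be the output obtained by resuming from $\sigma$ with oracle $f$ and the true suffix, or $\varnothing$ if there is no output. It is a function of $(\sigma,T,g)$.

*The tags of special items are forgotten.* Let $\mathbf x_Z$ be the tags of all copies of special items. The tags are independent of each other, and $(\mathbf x,\sigma)$ is independent of $(T,Z,g)$. Conditioning on more tags can only increase the mutual information between another tag and $\sigma$. The chain rule therefore gives
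$$I(\mathbf x_Z;\sigma\mid T,Z,g)\le\sum_{e=(c,v)}\Pr[v\in Z]\;I(x_e;\sigma\mid \mathbf x_{<e})\le\pi\, I(\mathbf x;\sigma)\le\pi s.$$

By Pinsker's inequality, replacing $\mathbf x_Z$ by fresh uniform tags changes the law of $(\sigma,T,Z,g,\mathbf x_Z)$ by at most $\sqrt{\pi s}$ in total variation. With fresh tags, the first special name in $S'$, if there is one, carries the correct tag with probability $1/k$. Thus $S'$ is feasible and contains a special item with probability at most $1/k+\sqrt{\pi s}$. Averaging over the random bits and fixing a worst input proves (6).

*Positive shares.* If $k\ge2l$, take instead $K=\lfloor(k-l)/t\rfloor$, so that $Kt\ge k/4$. Choose $k_i\ge K$ for $i\in T$ with sum $k-l+|T|$, and pad group $i$ to $k_iKN$ items. Then $i\in T$ has share $k_i$, and every other group has share $1$. The groups outside $T$ contribute utility at most $l_0$, and $\mathtt{OPT}\ge k/16$. The rest of the proof is unchanged. ∎

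The hardness does not depend on meeting the shares exactly. In the construction with positive shares, allowing up to $Cq_i$ items from each group, for any $C\ge1$, multiplies the bounds on the algorithm's utility by at most $C$.

### 5.2 The Optimal Trade-off

The next two constructions use the same items. Assume $s\ge k+l$. For a power of two $L\ge2$ with $L^3\le l$, put
$$\Lambda=\lceil7\log s\rceil,\qquad t=L^2\Lambda.$$
Let $N=L^d$ be the least power of $L$ that is at least $sL^2$. Then $N\le sL^3\le s^2$.

Let $\mathbb F$ be the field with $L$ elements. Group $i$ has a set of *atoms* $E_i=\{i\}\times\mathbb F^d\times\mathbb F$. Each atom has weight $1/N$, and $w$ denotes total weight. The $N$ items of $X_i$ are the atom sets
$$\{(i,y,\langle a,y\rangle):y\in\mathbb F^d\},\qquad a\in\mathbb F^d.$$
Thus $w(E_i)=L$, each item has weight $1$, and two distinct items of one group overlap in weight exactly $1/L$. If $\rho$ is a monotone submodular function of atom sets, then $Y\mapsto\rho(\bigcup Y)$ is a monotone submodular function of item sets.

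**Theorem 5.3.** *Let $s\ge k+l$. Every single-pass algorithm for PR-FSM with $s$ bits of memory and $s$ queries per item has ratio*
$$O\Big(\max\Big\{\Big(\frac{\log s}{k}\Big)^{1/2},\Big(\frac{\log s}{l}\Big)^{1/3}\Big\}\Big).$$
*If $k\ge2l$, the same bound with $1/4$ in place of $1/2$ holds when all shares are positive integers. The hard streams have length at most $s^5$.*

*Proof.* Choose the largest power of two $L\ge2$ with $L^2\Lambda<k$ and $6L^3\Lambda\le l$. If there is none, the claim is trivial.

Let $l_0=6Lt$, and split $[l_0]$ into $t$ classes of $6L$ groups. Form $T$ by choosing one uniform group from each class, independently. Choose a uniform item $o_i\in X_i$ for each $i\in T$, and let $Z$ be the set of these items. Put
$$A=\bigcup_{i\in T}(E_i\setminus o_i),\qquad \rho(U)=\min\big\{t,\ \min\{w(U\cap A),L\Lambda\}+w(U\setminus A)\big\}.$$
Let $\rho_0(U)=\min\{t,w(U)\}$. Sums and truncations preserve monotone submodularity, so $\rho$ and $\rho_0$ induce admissible functions $g$ and $g_0$.

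The special items are pairwise disjoint and avoid $A$, so $g(Z)=t$ and (T1) holds. Any other item of $X_T$ has weight $1/L$ outside $A$. Since $L\Lambda=t/L$, (T2) holds with $\varepsilon=1/L$. Property (T3) holds with $\pi=1/N$.

For (T4), fix an atom set $U$ and a subset $U'\subseteq U$ of weight $\min\{t,w(U)\}$. If $w(U'\cap A)\le L\Lambda$, then
$$\rho_0(U)\ge\rho(U)\ge\rho(U')=w(U')=\rho_0(U).$$
Now $w(U'\cap A)/L$ is at most $\sum_{i\in T}w(U'\cap E_i)/L$. This is a sum of independent $[0,1]$ variables, one per class, with mean at most $t/(6L^2)=\Lambda/6$. By the Chernoff bound, it exceeds $\Lambda$ with probability at most $2^{-\Lambda}$. Hence we may take $\eta=s^{-7}$.

With $\nu=s$, every term of (6) is $O(1/L)$, which proves the first claim. For positive shares, require also that $6L^4\Lambda\le k$, so that $l_0/k\le1/L$. ∎

Combining this with Section 4 gives our main result. A *word* holds one item name, utility value, or counter.

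**Theorem 5.4.** *There is an absolute constant $C_0$ such that the following holds for all $s\ge(kl)^{C_0}$. The optimal ratio of single-pass algorithms for PR-FSM with $s$ words of memory and $s$ queries per item is*
$$\tilde\Theta\Big(\min\Big\{1,\ \max\Big\{\Big(\frac{\log s}{k}\Big)^{1/2},\Big(\frac{\log s}{l}\Big)^{1/3}\Big\}\Big\}\Big).$$
*If $k\ge2l$ and every share is promised to be at least $1$, the exponent $1/2$ becomes $1/4$. The hidden factors are powers of $\log(kl)$ and do not depend on $s$.*

*Proof.* Run SP-PR with $D=\min\{k,l,\lfloor\log s/(C_0\log(kl))\rfloor\}$. Take the least $\gamma$ allowed by Theorem 4.4(b), or by either of (b) and (c) under the promise. Then $D\gamma^2\le4l\kappa$. For a large enough $C_0$, Theorem 4.5 shows that the algorithm respects the budget. Theorem 4.4 gives the ratio.

For the converse, apply Theorem 5.3 with $s^2$ in place of $s$. Names and values in its instances take $O(\log s)$ bits, so $s$ words fit in $s^2$ bits. ∎

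### 5.3 Unlimited Computation

In Theorem 5.3, an algorithm with enough queries could discover $T$ before the suffix arrives. We now build many candidates for $T$ into one fixed, public function. The construction adapts that of Balcan and Harvey [2], and we prove the properties we need.

**Theorem 5.5.** *Let $s\ge k+l$. Every single-pass algorithm for PR-FSM with $s$ bits of memory and unlimited computation has ratio*
$$O\Big(\max\Big\{\Big(\frac{\log s}{k}\Big)^{1/2},\Big(\frac{\log s}{l}\Big)^{1/5}\Big\}\Big).$$
*In particular, any constant ratio requires $s=2^{\Omega(\min\{k,l\})}$. For $k\ge2l$, this last conclusion holds even when all shares are positive integers.*

*Proof.* Choose the largest power of two $L\ge2$ with $L^2\Lambda<k$ and $11L^5\Lambda\le l$. As before, the claim is trivial if there is none. Split $l_0=11L^3t$ groups into $t$ classes of size $11L^3$.

*The candidates.* We claim that there are sets $T_1,\dots,T_N$, each containing one group per class, such that
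$$t|J|-\Big|\bigcup_{j\in J}T_j\Big|\le\Lambda|J|\qquad\text{for all }J\subseteq[N]\text{ with }|J|\le2L.\tag{7}$$
Make all choices independently and uniformly. For $|J|=u$, the left side counts those of the $ut$ choices that repeat an earlier one. Each repeats with conditional probability at most $u/(11L^3)\le2/(11L^2)$. So (7) fails for $J$ with probability at most
$$\binom{ut}{\Lambda u}\Big(\frac{2}{11L^2}\Big)^{\Lambda u}\le\Big(\frac{2e}{11}\Big)^{\Lambda u}\le2^{-\Lambda u}.$$
Since $\sum_{u\ge1}(N2^{-\Lambda})^u<1$, the claim follows.

*The function.* Let $o_{i,j}$ be the $j$-th item of $X_i$. Put
$$A_j=\bigcup_{i\in T_j}(E_i\setminus o_{i,j}),\qquad A_J=\bigcup_{j\in J}A_j,$$
$$G(J,U)=w(U\cup A_J)-\sum_{j\in J}w(A_j)+2L\Lambda|J|,\qquad \rho(U)=\min\Big\{t,\min_{|J|\le L}G(J,U)\Big\}.$$
A group lying in $h\ge1$ of the sets $T_j$, $j\in J$, contributes at most $(h-1)L$ to $\sum_{j\in J}w(A_j)-w(A_J)$. Thus (7) gives
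$$G(J,U)\ge L\Lambda|J|+w(U\setminus A_J)\qquad(|J|\le2L).\tag{8}$$
Hence $\rho$ is nonnegative. It is also monotone, and taking $J=\varnothing$ shows that $\rho\le w$. Moreover, $\rho(U)\le G(J,U)$ for all $|J|\le2L$, because (8) gives $G(J,U)\ge t$ when $|J|>L$.

To prove submodularity, consider $U$ and $U'$. If either has value $t$, the submodular inequality follows from monotonicity. Otherwise, let $J$ and $J'$ be their minimizers. Since
$$(U\cap U')\cup A_{J\cap J'}\subseteq(U\cup A_J)\cap(U'\cup A_{J'}),$$
we obtain
$$\rho(U)+\rho(U')\ge G(J\cup J',U\cup U')+G(J\cap J',U\cap U')\ge\rho(U\cup U')+\rho(U\cap U').$$

*The template.* Let $g=g_0$ be induced by $\rho$, so that $\eta=0$. Choose $j\in[N]$ uniformly, and set $T=T_j$ and $Z=\{o_{i,j}:i\in T_j\}$. Then (T3) holds with $\pi=1/N$. Taking $J=\{j\}$ proves (T2) with $\varepsilon=2/L$.

For (T1), let $U=\bigcup Z$. This set has weight $t$ and avoids $A_j$. If $|J|\le L$, then (7), applied to $J\cup\{j\}$, shows that the sets $T_{j'}$ with $j'\in J\setminus\{j\}$ together contain at most $2\Lambda|J|$ groups of $T_j$. By (8),
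$$G(J,U)\ge L\Lambda|J|+t-2\Lambda|J|\ge t.$$
Thus $g(Z)=t$, and Lemma 5.2 gives ratio $O(1/L)$.

For positive shares, require also that $11L^6\Lambda\le k$. This replaces the exponent $1/2$ by $1/6$, and a constant ratio still forces $\log s=\Omega(l)$. ∎

### 5.4 Maximum Coverage

Finally, we show that the loss occurs for unweighted coverage, the first objective evaluated in [16].

**Theorem 5.6.** *For every $C\ge1$ there is $c>0$ such that, for all sufficiently large $l$ and all $k\ge l$, every single-pass algorithm for PR-FSM with $l^C$ bits has ratio $O(l^{-c})$ on unweighted coverage functions. Computation is unlimited and the set system is public. The universe and the stream have size polynomial in $k$ and $l$. If $k\ge l^2$, all shares may be taken to be positive integers.*

*Proof.* Put $\omega=2^{13}>e^9$ and $d=\lceil64\omega^{8C}\rceil$. Let $r$ be the largest integer with $l_0=\omega^{2r}\le l$, and set $t=2\omega^r$.

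Give each group $i\in[l_0]$ a matrix $x^i\in[\omega]^{r\times d}$. For $u\in[d]^r$, write $x^i[u]=(x^i_{1,u_1},\dots,x^i_{r,u_r})$. Say that $u$ *avoids* $z\in[d]^r$ if they differ in every coordinate.

The universe is $[d]^r\times[\omega]^r$. For each $z\in[d]^r$, group $i$ has an item $(i,z)$ covering
$$\{(u,x^i[u]):u\text{ avoids }z\}.$$
Thus $N=d^r$. Let $g=g_0$ be the number of covered points divided by $(d-1)^r$, so that each item has value $1$.

*Property (T1).* Let $T_z=\{i:x^i[z]=(1,\dots,1)\}$. Call $z$ *good* if $|T_z|\le t$ and the items $(i,z)$, $i\in T_z$, together have value at least $t/4$.

Choose all matrix entries independently and uniformly. If $u$ avoids $z$, then $x^i[u]$ and $x^i[z]$ are independent. These items therefore cover any given point $(u,y)$ with $u$ avoiding $z$ with probability
$$1-(1-\omega^{-2r})^{l_0}\ge1-1/e.$$
Their value is at most $\omega^r$ and has mean at least $(1-1/e)\omega^r$. It is thus at least $\omega^r/2=t/4$ with probability at least $1-2/e$. By Chebyshev's inequality, $|T_z|>t$ with probability at most $\omega^{-r}$. Hence $z$ is good with probability at least $1/4$.

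Fix matrices for which at least a quarter of all $z$ are good. The template chooses a uniform good $z$ and sets $T=T_z$.

*Property (T3).* Call $(i,z')$ special if $z'$ agrees with $z$ in more than $r/2$ coordinates. A union bound shows that we may take $\pi=4\cdot2^rd^{-r/2}$. Since $s=l^C\le\omega^{4Cr}$, we get $\sqrt{\pi s}\le2^{1-r}$.

*Property (T2).* Put $h=r/(4d)$. Let $A$ consist of the points $(u,y)$ such that $u$ agrees with $z$ in at least $h$ coordinates, and $y_j=1$ wherever $u_j=z_j$. Its normalized size is at most
$$\Big(\frac d{d-1}\Big)^r\omega^{r-h}\le e^{2r/d-9r/(4d)}\,\omega^r\le e^{-r/(4d)}\,t.$$

Consider a non-special item $(i,z')$ with $i\in T$, and a uniform point $(u,x^i[u])$ of it. In at least $r/2$ coordinates, $u_j=z_j$ holds independently with probability $1/(d-1)$. The expected number of agreements is at least $2h$. By the Chernoff bound, there are fewer than $h$ with probability at most $e^{-r/(16d)}$. Otherwise the point lies in $A$, because $i\in T_z$. This proves (T2) with $\varepsilon=e^{-r/(16d)}$.

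Since $r=\Theta(\log l)$ and $d$ is a constant, Lemma 5.2 gives ratio $O(l^{-c})$. Its utility is a sum of disjoint copies of $g$, which is unweighted coverage after scaling. If $k\ge l^2$, the additional term $l_0/k$ for positive shares is at most $1/l$. ∎

## 6 Conclusion

Proportional representation in a single pass is polynomially harder than fair selection with given quotas. We determined its optimal approximation ratio, up to logarithmic factors, in terms of the summary size, the number of groups, and the budget for memory and queries. For polynomial budgets, the optimum is attained by a deterministic summary of $O(kl\log k)$ items that serves all quota vectors.

Two gaps remain. With polynomial memory but unlimited update time, we place the exponent of $l$ only between $1/5$ and $1/3$. For coverage functions, we prove a polynomial loss without determining its exponent.
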